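\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Random-Sign Lindley Recursions with a Modulated Negative Branch: Duality and a Reversal of Ross's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slow variation of the environment is usually expected to increase congestion. We prove the opposite for a class of recursions $W_{n+1}=[V_nW_n+Y_n]^+$, with additive terms that are arbitrary apart from $\EE Y^+<\infty$. Let $V_n=1$ with probability $p<1$ and $V_n=-1$ otherwise. Suppose that $Y_n$ has a fixed law $F$ when $V_n=1$, and a law determined by the current state of an environment when $V_n=-1$. The environment runs at speed $c$ and is observed at Poisson epochs. Then the stationary mean is nondecreasing in $c$ for every reversible Markov environment. It is so for all stationary environments and all modulated laws if and only if $p=0$ or $F$ is symmetric. For real multipliers whose law is not modulated and satisfies $\EE V^+<1$ and $\EE|V|\le1$, we construct a dual recursion and obtain an exact identity for the difference of two stationary means. It shows that the mean is monotone in the additive term, and this can fail whenever $\EE|V|>1$. For self-dual inputs, which include every alternating-service model driven by the current state, it also shows that the mean is monotone in the Peskun--Tierney order of reversible background chains, with the more persistent chain giving the smaller mean.
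\end{abstract}

\section{Introduction}
This paper concerns the effect of a random environment on the stationary mean of the recursion
\begin{equation}
W_{n+1}=[V_nW_n+Y_n]^+,\label{rec}
\end{equation}
where $[x]^+=\max\{x,0\}$ and the multiplier $V_n$ may be negative. Our principal example is the random-sign model
\begin{equation}
W_{n+1}=\begin{cases}
[W_n+S_n-A_{n+1}]^+&\text{with probability }p,\\
[D_{n+1}-C_n-W_n]^+&\text{with probability }q=1-p.
\end{cases}\label{sign}
\end{equation}
We call its two lines the positive and the negative branch. For $p=1$ it is the single-server queue. For $p=0$ it gives the waiting time of a server who alternates between two stations, and its mean then determines the throughput.

Dimitriou \cite{dim} obtained stationary transforms for Markov-modulated versions of \eqref{rec} and \eqref{sign} under rationality or exponentiality assumptions. He used them to study numerically how the mean changes when the background chain is made more persistent and its stationary law is held fixed. We ask when the direction of this change can be determined for all distributions at once. The usual comparison methods need a recursion that is increasing in $W_n$, so they do not apply here.

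\subsection{Related work}
Stability of \eqref{rec} was studied by Whitt \cite{whitt}. Transform solutions for special distributions are given in \cite{vla} for $V=-1$, in \cite{boxvla} for $V=\pm1$, and in \cite{blmp} for several other multiplier laws. Markov-dependent versions appear in \cite{adan,vab,dim24,dim}. Closest to our question are \cite{vab} and \cite{dim}, where the influence of autocorrelation and cross-correlation is examined numerically. We know of no earlier general comparison theorem for the environment of a recursion with negative multipliers.

For the single-server queue with Cox arrivals, Ross \cite{ross} conjectured that speeding up the environment decreases the mean delay. This was proved under structural or monotonicity assumptions on the environment in \cite{ccp,br,mr}; see \cite{les} for an account. Shmalo \cite{shm} recently showed that it fails for general finite-state environments. Our inequalities go in the direction opposite to the conjecture, and they require no ordering of the states.

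Some of our tools have well-known antecedents. Duality through inverse maps is classical for increasing recursions \cite{sieg,as}. The size-biased inversion that we apply to the multiplier is the change of measure used in put--call symmetry \cite{ms}. The order on reversible kernels is that of Peskun and Tierney \cite{pes,tie}, and the change of sign in Example~2 has an analogue for asymptotic variances in \cite[Theorem 2.9]{al}. Section~\ref{main} uses the Wiener--Hopf factors in Spitzer's form \cite{spi}.

\subsection{Contribution}
Throughout, the law of $V$ is not modulated, $\EE V^+<1$ and $\EE Y^+<\infty$. No transform is assumed to be rational. We obtain three groups of results.

The first and main result is Theorem~\ref{thmain}. Suppose that in \eqref{sign} the law of $S-A$ is fixed, while the law of $D-C$ is an arbitrary function of the current state of an environment observed at Poisson epochs. If the environment is reversible, then speeding it up can only \emph{increase} the mean. Reversibility can be dropped exactly when $p=0$ or $S-A$ is symmetric. In particular, the alternating-service model satisfies the reversed form of Ross's conjecture in every stationary environment.

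Second, for all multiplier laws with $\EE|V|\le1$ we construct a dual recursion of the same type as \eqref{rec}. It yields an exact formula for the effect of any change of the input, or of any change of the background chain that preserves its stationary law (Theorem~\ref{thdual}). As a consequence, $\EE|V|\le1$ is necessary and sufficient for the mean to be monotone in the additive term in all environments (Theorem~\ref{thinput}).

Third, for inputs that coincide with their duals we compare discrete-time background chains (Theorems~\ref{thself} and~\ref{thsharp}). A frozen environment gives the smallest mean. Two reversible chains give ordered means for all such inputs if and only if they are ordered in the Peskun--Tierney sense. For lazy versions of a nonreversible chain we find the exact range of holding probabilities in which the comparison always holds.

The experiments in \cite{dim} modulate both branches of \eqref{sign}, so they fall outside Theorem~\ref{thmain}. This restriction cannot be removed: Example~2 shows that both directions then occur, depending on the cross-correlation between $S$ and $A$.

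\subsection{Structure of the paper}
Section~\ref{model} sets up the model. The dual recursion is introduced in Section~\ref{dual}, and self-dual inputs are treated in Section~\ref{self}. Section~\ref{main} contains the main theorem. Section~\ref{ex} gives three examples, and Section~\ref{conc} lists open questions. Two proofs are deferred to the appendices.

\section{Model description and preliminaries}\label{model}
Let $E$ be a standard Borel space with a probability measure $\pi$. All Markov kernels on $E$ are assumed to preserve $\pi$. We write $P^*$ for the time reversal of $P$, which is its adjoint in $L^2(\pi)$.

Let $\{Z_n\}$ be the stationary chain with kernel $P$. Given this chain, the pairs $(V_n,Y_n)$ are independent, and $(V_n,Y_n)$ has law $\mu_{Z_{n+1}}$. We call the kernel $\mu=(\mu_z)_{z\in E}$ the \emph{input} and the pair $(P,\mu)$ a \emph{system}. Under $\mu_z$ the variables $V$ and $Y$ may be dependent. Our basic assumption is
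\begin{itemize}
\item[(A)] The law of $V$ under $\mu_z$ does not depend on $z$. Moreover $\EE|V|<\infty$, $\alpha:=\EE V^+<1$, and $\EE Y^+:=\iint y^+\mu_z(dv,dy)\pi(dz)<\infty$.
\end{itemize}
A \emph{stationary regime} is an invariant law of $(Z_n,W_n)$ with first marginal $\pi$. We describe it by the tail functions
\[
\phi(z,x)=\PP(W_n>x\mid Z_n=z),\qquad \chi(z,x)=\PP(W_n>x\mid Z_{n+1}=z)=P^*\phi(z,x).
\]

Functions on $E\times(0,\infty)$ are identified when they agree almost everywhere, and they are set equal to zero for $x\le0$. Kernels on $E$ act on the first variable. We write
\[
\ip{u}{w}=\int_E\int_0^\infty u(z,x)w(z,x)\,dx\,\pi(dz)
\]
whenever the integral converges absolutely. The corresponding real Hilbert space is $\mathcal H$, with norm $\|\cdot\|$. The function $\one$ equals $1$ on $E\times(0,\infty)$, so that the stationary mean is $m=\ip{\phi}{\one}=\ip{\chi}{\one}$. Finally, let
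\[
b(z,x)=\mu_z(Y>x),\qquad Ku(z,x)=\int_{v\ne0}\operatorname{sgn}(v)\,u\Big(z,\frac{x-y}{v}\Big)\,\mu_z(dv,dy).
\]
By Minkowski's inequality, $\|K\|\le\EE|V|^{1/2}$ on $\mathcal H$. Pairs with $v\le0$ and $y\le0$ do not contribute to $K$.

\begin{lemma}\label{lembasic}
\begin{itemize}
\item[(a)] If $X\ge0$ has tail $u(z,\cdot)$ and is independent of $(V,Y)\sim\mu_z$, then $[VX+Y]^+$ has tail $(b+Ku)(z,\cdot)$. Hence every stationary regime satisfies
\begin{equation}
\phi=b+K\chi.\label{tail}
\end{equation}
\item[(b)] If the law of $V$ does not depend on $z$ and $\PP(V\le0)>0$, then a stationary regime exists.
\item[(c)] Under (A) a stationary regime exists, and each one has $m\le\EE Y^+/(1-\alpha)$. In particular, $\phi$ and $\chi$ are bounded and integrable, and so belong to $\mathcal H$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

To vary the speed of modulation as in \cite{ross}, we use a \emph{continuous-time environment}. This is a jointly measurable Markov semigroup $(Q_t)_{t\ge0}$ that preserves $\pi$ and is strongly continuous on $L^2(\pi)$. It is \emph{reversible} if $Q_t^*=Q_t$, and \emph{ergodic} if its only invariant functions are the constants. Running it at speed $c\ge0$ and observing it at the epochs of an independent unit-rate Poisson process gives the kernel
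\[
P_c=\int_0^\infty e^{-t}Q_{ct}\,dt .
\]
The kernel $P_0=I$ is the frozen environment. Every stationary process with c\`adl\`ag paths in a Polish space is included: take its whole path as the state and the shifts as $Q_t$.

Let $-L$ be the generator of the contraction semigroup $(Q_t^*)$ on $\mathcal H$. Then $L$ is \emph{accretive}, meaning that $\ip{Lu}{u}\ge0$ on its domain, and $P_c^*=(I+cL)^{-1}$. For the kernel $P_c$ with $c>0$, the function $\chi$ therefore lies in the domain of $L$ and
\begin{equation}
\phi=\chi+cL\chi.\label{res}
\end{equation}
When $c=0$, terms containing $cL$ are read as zero.

We also use the family considered in \cite{dim},
\[
P(\theta)=\theta I+(1-\theta)\Pi,\qquad \Pi(z,\cdot)=\pi,
\]
and we write $u^\perp=u-\Pi u$. For the reversible environment $Q_t=e^{-t}I+(1-e^{-t})\Pi$ we have $P_c=P(1/(1+c))$.

\section{General multipliers: the dual recursion}\label{dual}
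Assume (A) and $\EE|V|\le1$. The \emph{dual input} $\mu^\dagger$ is defined by
\begin{equation}
\int f\,d\mu_z^\dagger=\int_{v\neq0}|v|\,f\Big(\frac1v,-\frac yv\Big)\,\mu_z(dv,dy)+(1-\EE|V|)f(0,0).\label{defdual}
\end{equation}
Thus each map $w\mapsto vw+y$ is replaced by its inverse and weighted by $|v|$, and the missing mass becomes a reset to zero. The \emph{dual system} is $(P^*,\mu^\dagger)$. Its multiplier is nonpositive with probability $1-\alpha>0$, so it has a stationary regime by Lemma~\ref{lembasic}(b). In the model \eqref{sign}, passing to the dual input interchanges $S$ and $A$ and leaves the negative branch unchanged.

\subsection{A comparison identity}
Primes will always indicate the objects attached to a second system.

\begin{theorem}\label{thdual}
Let $(P,\mu)$ satisfy (A) and $\EE|V|\le1$, and let $\psi$ be the tail function of a stationary regime of $(P^*,\mu^\dagger)$. Then all stationary regimes of $(P,\mu)$ have the same mean,
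\begin{equation}
m=\frac{\ip{b}{\one-P\psi}}{1-\alpha}.\label{mean}
\end{equation}
For every stationary regime of every system $(P',\mu')$ that satisfies (A),
\begin{equation}
(1-\alpha)(m'-m)=\ip{\phi'}{(P-P')\psi}+\ip{\phi'-b-K\chi'}{\one-P\psi}.\label{comp}
\end{equation}
The last term vanishes if $\mu'=\mu$.
\end{theorem}
\begin{proof}
By \eqref{defdual}, the function and the operator attached to $\mu^\dagger$ are
\[
b^\dagger(z,w)=\int_{v\ne0}|v|\,1_{\{-y/v>w\}}\,\mu_z(dv,dy),\qquad K^\dagger u(z,w)=\int v\,u(z,vw+y)\,\mu_z(dv,dy).
\]
The substitution $x=vw+y$ gives $\ip{Ku_1}{u_2}=\ip{u_1}{K^\dagger u_2}$ for integrable $u_1$ and bounded $u_2$.

The inequality $-y/v>w$ means $vw+y<0$ when $v>0$, and $vw+y>0$ when $v<0$. In the sum $b^\dagger+K^\dagger\one$ the negative multipliers therefore cancel, and each positive multiplier contributes $v$ unless $vw+y=0$. Hence $b^\dagger+K^\dagger\one=\alpha\one$ almost everywhere. Equation \eqref{tail} for the dual system is $\psi=b^\dagger+K^\dagger P\psi$, and it now becomes
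\[
\psi=\alpha\one-K^\dagger(\one-P\psi).
\]
Pairing this with the integrable function $\chi'=P'^*\phi'$ gives
\[
\ip{\phi'}{P'\psi}=\alpha m'-\ip{K\chi'}{\one-P\psi}.
\]
Since $m'=\ip{\phi'}{P\psi}+\ip{\phi'}{\one-P\psi}$, it follows that
\[
(1-\alpha)m'=\ip{\phi'}{(P-P')\psi}+\ip{\phi'-K\chi'}{\one-P\psi}.
\]
Taking $(P',\mu')=(P,\mu)$ and using \eqref{tail} yields \eqref{mean} for every stationary regime. Subtracting gives \eqref{comp}.
\end{proof}

When the input is fixed we may thus write $m(P)$ for the mean, even if the stationary regime is not unique. Moreover $\|K\|\le(\EE|V|)^{1/2}\le1$. So, by \eqref{tail}, two systems with the same input satisfy
\begin{equation}
\|\phi'-\phi\|\le\|\chi'-\chi\|.\label{contr}
\end{equation}

\subsection{Monotonicity in the input}
We write $\mu\le\mu'$ if $\int h(vw+y)\,d\mu_z\le\int h(vw+y)\,d\mu_z'$ for all $z$, all $w\ge0$, and all nonnegative nondecreasing convex $h$. This holds, for instance, if the multiplier law is unchanged and the conditional law of $Y$ given $V$ increases in the increasing convex order.

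\begin{theorem}\label{thinput}
\begin{itemize}
\item[(a)] Let $\mu\le\mu'$ both satisfy (A), with $\EE|V|\le1$ under $\mu$. Then the systems $(P,\mu)$ and $(P,\mu')$ satisfy $m\le m'$ for every $P$.
\item[(b)] For every multiplier law with $\EE V^+<1<\EE|V|<\infty$, there is a three-state system in which increasing $Y$ strictly decreases the stationary mean.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The function $h_z(t)=\int_0^{t^+}(1-P\psi(z,x))\,dx$ is nonnegative, nondecreasing and convex. Let $X$ have tail $\chi'(z,\cdot)$ and be independent of $(V,Y)$. By Lemma~\ref{lembasic}(a), the last term of \eqref{comp} is the $\pi$-average of
\[
\EE_{\mu_z'}h_z(VX+Y)-\EE_{\mu_z}h_z(VX+Y)\ge0 .
\]
The first term on the right of \eqref{comp} is zero.

(b) Let the chain move $1\to2\to3$. From state $3$ it goes to $1$ with probability $\varepsilon$ and otherwise stays. Put $Y=\eta$ in state $1$, $Y=-V$ in state $2$, and $Y=0$ in state $3$. A step in state $3$ with $V\le0$ resets $W$ to zero, so the stationary regime is unique.

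For $\eta=1$ it is $W=1_{\{Z=1\}}$, with mean $\pi_1$. For $\eta=0$, let $a_i=\EE(W1_{\{Z=i\}})$ and $V^-=[-V]^+$. Since $[V(W-1)]^+\ge V^-(1-W)$, we have
\[
a_1=\alpha\varepsilon a_3,\qquad a_1+a_3=\alpha(a_2+a_3),\qquad a_2\ge(\pi_1-a_1)\EE V^- .
\]
Therefore $(1-\alpha)m=a_2-\alpha a_1\ge\pi_1\EE V^--\varepsilon m\EE|V|$. As $\EE V^->1-\alpha$, this gives $m>\pi_1$ for small $\varepsilon$.
\end{proof}

Taking the pairs $(Z_n,Z_{n+1})$ as states, part (a) applies to the fully modulated Model II of \cite{dim}. In particular it proves that the mean is nondecreasing in the scale of $S$ and $D$, as observed numerically there.

\section{The self-dual case}\label{self}
An input is \emph{self-dual} if it satisfies (A), $\EE|V|\le1$ and $\mu^\dagger=\mu$. Subject to $\EE Y^+<\infty$, the following inputs are self-dual.
\begin{enumerate}
\item $V=-1$, with any state-dependent law of $Y$. This is the alternating-service model.
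\item The model \eqref{sign} with $p<1$ and both branches driven by the current state, provided that $S-A$ is symmetric in each state.
\item $V=-R$ and $Y=\sqrt R\,X$, where $R$ has a fixed lognormal law with mean one, and $X$ is independent of $R$ with any state-dependent law.
\end{enumerate}

For reversible kernels we write $P\preceq P'$ if $P'-P$ is positive semidefinite on $L^2(\pi)$. This is the Peskun--Tierney order, with $P'$ the more persistent chain.

\begin{theorem}\label{thself}
Let the input be self-dual.
\begin{itemize}
\item[(a)] In every continuous-time environment, $m(P_c)$ is nondecreasing in $c\ge0$.
\item[(b)] For every kernel $P$ and all $0\le c<c'\le1$ with $c+c'\le1$,
\[
m\big((1-c)I+cP\big)\le m\big((1-c')I+c'P\big).
\]
In particular, $m(I)\le m(P)$.
\item[(c)] If $P$ and $P'$ are reversible and $P\preceq P'$, then $m(P')\le m(P)$.
\item[(d)] If $P$ has norm at most $\theta\in[0,1]$ on the mean-zero functions in $L^2(\pi)$, then $m(P(\theta))\le m(P)$.
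\end{itemize}
\end{theorem}

The following lemma is used here and again in Section~\ref{main}.

\begin{lemma}\label{lemalg}
Let $M$ be an accretive linear operator in $\mathcal H$, let $u,u'$ be in its domain, and let $0\le c<c'$. Put
\[
\xi=c'u'-cu,\qquad d=u'-u,\qquad \Delta=c'\ip{Mu'}{u}-c\ip{Mu}{u'}.
\]
Then
\begin{equation}
(c'-c)\Delta=\ip{M\xi}{\xi}+cc'\ip{Md}{d}-(c+c')\ip{M\xi}{d}.\label{alg}
\end{equation}
Suppose further that $f=u+cMu$ and $f'=u'+c'Mu'$ satisfy $\|f'-f\|\le\|u'-u\|$. Then
\begin{equation}
\ip{f'}{u}-\ip{f}{u'}=\Delta\ge0 .\label{pos}
\end{equation}
If $c>0$ and $\Delta=0$, then $\ip{M\xi}{\xi}=\ip{Md}{d}=0$. If $c=0$, then \eqref{pos} remains true for $u\in\mathcal H$ outside the domain of $M$.
\end{lemma}
\begin{proof}
Expand the right side of \eqref{alg}. The coefficients of $\ip{Mu}{u}$ and $\ip{Mu'}{u'}$ vanish. The coefficient of $\ip{Mu'}{u}$ is $-2cc'+(c+c')c'=c'(c'-c)$, and that of $\ip{Mu}{u'}$ is $-2cc'+(c+c')c=-c(c'-c)$. This proves \eqref{alg}.

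The further hypothesis reads $\|d+M\xi\|\le\|d\|$, which forces $\ip{M\xi}{d}\le0$. The right side of \eqref{alg} is then a sum of three nonnegative terms. This gives \eqref{pos} and the statement on equality.

For $c=0$ and any $u\in\mathcal H$, the hypothesis $\|d+c'Mu'\|\le\|d\|$ gives $\ip{Mu'}{u'-u}\le0$. Hence $\Delta=c'\ip{Mu'}{u}\ge c'\ip{Mu'}{u'}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thself}]
The dual of $(P^*,\mu)$ is $(P,\mu)$. We may therefore apply \eqref{comp} to $(P^*,\mu)$ with $\psi=\phi$, which gives
\[
(1-\alpha)\big(m(P')-m(P^*)\big)=\ip{\phi'}{\chi}-\ip{\phi}{\chi'}.
\]
The choice $P'=P$, $\phi'=\phi$ shows that $m(P^*)=m(P)$. Thus, for any two kernels,
\begin{equation}
(1-\alpha)\big(m(P')-m(P)\big)=\ip{\phi'}{\chi}-\ip{\phi}{\chi'}.\label{symp}
\end{equation}

(a) By \eqref{res} and \eqref{contr}, Lemma~\ref{lemalg} applies with $M=L$, $u=\chi$, $f=\phi$ and their primed counterparts. Now combine \eqref{pos} with \eqref{symp}.

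(b) Take $M=I-P^*$, $u=\phi$ and $u'=\phi'$, so that $\chi=u-cMu$ and $\chi'=u'-c'Mu'$. The right side of \eqref{symp} is then $\Delta$. Since $P^*$ is a contraction, $\ip{Mw}{w}\ge\frac12\|Mw\|^2$ for all $w$. By \eqref{contr} we have $\|d\|\le\|d-M\xi\|$, that is, $\ip{M\xi}{d}\le\frac12\|M\xi\|^2$. Now \eqref{alg} gives
\[
(c'-c)\Delta\ge\tfrac12(1-c-c')\|M\xi\|^2\ge0 .
\]

(c) The operators $R_1=\frac12(I+P)$, $R_2=\frac12(P'-P)$ and $R_3=\frac12(I-P')$ are positive semidefinite and sum to $I$. If $w=\sum_kR_kw_k$, the Cauchy--Schwarz inequality gives
\[
\|w\|^2=\sum_k\ip{R_kw_k}{w}\le\Big(\sum_k\ip{R_kw_k}{w_k}\Big)^{1/2}\|w\|.
\]
Put $d=\phi'-\phi$ and $s=\phi'+\phi$. Then $\chi'-\chi=R_1d+R_2s-R_3d$, so by \eqref{contr},
\[
\|d\|^2\le\ip{(R_1+R_3)d}{d}+\ip{R_2s}{s}=\|d\|^2+4\ip{\phi'}{R_2\phi}.
\]
Hence $\ip{\phi'}{(P'-P)\phi}\ge0$. The right side of \eqref{symp} is the negative of this quantity.

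(d) Let $P'=P(\theta)$. We can write $\chi=\Pi\phi+\theta w$ with $\Pi w=0$ and $\|w\|\le\|\phi^\perp\|$, while $\chi'=\Pi\phi'+\theta\phi'^\perp$. By \eqref{contr} and orthogonality,
\[
\|\phi'^\perp-\phi^\perp\|\le\theta\|\phi'^\perp-w\|\le\|\phi'^\perp-w\| .
\]
Squaring gives $2\ip{\phi'^\perp}{w-\phi^\perp}\le\|w\|^2-\|\phi^\perp\|^2\le0$. The right side of \eqref{symp} equals $\theta\ip{\phi'^\perp}{w-\phi^\perp}$, which is therefore nonpositive.
\end{proof}

The conditions in (b) and (c) are exact, already for the alternating-service model with additive terms in $\{0,1\}$.

\begin{theorem}\label{thsharp}
Consider inputs with $V=-1$ and $Y\in\{0,1\}$.
\begin{itemize}
\item[(a)] If $P,P'$ are reversible and $m(P')\le m(P)$ for all such inputs, then $P\preceq P'$.
\item[(b)] If $0\le c<c'\le1$ and $c+c'>1$, then the inequality in Theorem~\ref{thself}(b) fails for some such input and some finite-state $P$.
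\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\section{The random-sign model with a modulated negative branch}\label{main}
We now allow $S-A$ to have any fixed law. Let $0\le p<1$, $q=1-p$, and
\begin{equation}
\mu_z=p\,\delta_1\otimes F+q\,\delta_{-1}\otimes G_z,\qquad \int y^+F(dy)+\iint y^+G_z(dy)\pi(dz)<\infty.\label{input}
\end{equation}
Here $F$ is the law of $S-A$, and $G_z$ is the law of $D-C$ in state $z$. This includes Model II of \cite{dim} when only $D$, or only $C$, is modulated.

\begin{theorem}\label{thmain}
Consider the input \eqref{input}.
\begin{itemize}
\item[(a)] In every reversible continuous-time environment, $m(P_c)$ is nondecreasing in $c\ge0$. If the environment is also ergodic, then $m(P_c)$ is strictly increasing, unless a single law is stationary for the unmodulated recursion with input $\mu_z$ for $\pi$-almost every $z$.
\item[(b)] Fix $p$ and $F$. Then $m(P_c)$ is nondecreasing in $c$ for all continuous-time environments and all $(G_z)$ if and only if $p=0$ or $F$ is symmetric about zero. Otherwise there are an irreducible finite-state environment and laws $(G_z)$ such that $m(P_c)<m(P_0)$ for all small $c>0$.
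\end{itemize}
\end{theorem}

In general the input \eqref{input} is not self-dual, so \eqref{symp} is not available. The proof restores it by a change of unknown, which transfers the asymmetry of $F$ to the generator of the environment.

\medskip
\begin{proof}
\textbf{Step 1: Factorization.} The measure $\nu=\sum_{n\ge1}p^nF^{*n}/n$ has total mass $|\nu|=-\log q$. Let $\nu_+$ and $\nu_-$ be its restrictions to $(0,\infty)$ and $(-\infty,0]$. Define the compound Poisson laws
\[
\rho_\pm=e^{-|\nu_\pm|}\exp^*(\nu_\pm),
\]
where $\exp^*$ is the convolution exponential. Comparing Fourier transforms gives
\begin{equation}
\rho_-*\rho_+=q\kappa,\qquad \kappa:=\sum_{n\ge0}p^nF^{*n}.\label{wh}
\end{equation}
Each $\rho_\pm$ has the convolution inverse $e^{|\nu_\pm|}\exp^*(-\nu_\pm)$, a finite signed measure on the same closed half-line. The mean of $\rho_+$ is finite, since it equals
\[
m_+=\int y\,\nu_+(dy)\le\frac pq\int y^+F(dy).
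\]

For a finite signed measure $\lambda$ on $\mathbb R$, define operators acting on the variable $x>0$ by
\[
T_\lambda u(x)=\int u(x-y)\,\lambda(dy),\qquad H_\lambda u(x)=\int u(y-x)\,\lambda(dy).
\]
On $L^1$, $L^2$ and $L^\infty$ their norms are at most the total variation of $\lambda$. Let $\beta_+$ be carried by $[0,\infty)$ and $\beta_-$ by $(-\infty,0]$, and let $\check\beta$ denote the reflection of $\beta$. Then
\begin{equation}
T_{\beta_-}T_\lambda T_{\beta_+}=T_{\beta_-*\lambda*\beta_+},\qquad T_{\beta_-}H_\lambda T_{\beta_+}=H_{\beta_-*\lambda*\check\beta_+}.\label{rules}
\end{equation}
Indeed, $\beta_+*u$ already vanishes on $(-\infty,0]$, and $T_{\beta_-}$ only evaluates its argument on $(0,\infty)$, so the intermediate truncations have no effect. In particular $T_{\rho_+}$ is invertible on each of the three spaces, and by \eqref{wh},
\begin{equation}
T_{\rho_-}(I-pT_F)T_{\rho_+}=qI,\qquad T_{\rho_-}T_{\rho_+}=qT_\kappa,\qquad T_{\rho_-}\one=\one.\label{three}
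\end{equation}

\medskip\noindent\textbf{Step 2: Change of unknown.} Write $H$ for the operator that acts as $H_{G_z}$ in state $z$. For the input \eqref{input} we have $K=pT_F-qH$ and $b=p(\one-T_F\one)+qH\one$. Equations \eqref{tail} and \eqref{res} thus give
\begin{equation}
(I-pT_F)(\one-\chi)-cL\chi=q\one-qH(\one-\chi).\label{chi}
\end{equation}
Let $\bar\rho_+=\one-T_{\rho_+}\one$ be the tail of $\rho_+$, and put
\[
u=T_{\rho_+}^{-1}(\chi-\bar\rho_+),\qquad\text{so that}\qquad \one-\chi=T_{\rho_+}(\one-u).
\]
The function $u$ is bounded and integrable, though it need not be a tail function. Bounded operators acting only on $x$ commute with $L$, and $L\bar\rho_+=0$. Hence, for $c>0$, $u$ is in the domain of $L$ and $L\chi=T_{\rho_+}Lu$.

Apply $q^{-1}T_{\rho_-}$ to \eqref{chi}. By \eqref{rules} and \eqref{three} we obtain
\begin{equation}
f:=u+cMu=\widetilde H(\one-u),\qquad M:=T_\kappa L.\label{red}
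\end{equation}
Here $\widetilde H$ acts in state $z$ as $H_{\widetilde G_z}$, where $\widetilde G_z=\rho_-*G_z*\check\rho_+$ is a probability law.

The operator $T_{\rho_+}$ preserves integrals over $(0,\infty)$, so $m(P_c)=m_++\ip{u}{\one}$. Also, $f-u=q^{-1}T_{\rho_-}(\phi-\chi)$ is integrable and has zero $\pi$-average for almost every $x$. Therefore
\begin{equation}
m(P_c)=m_++\ip{f}{\one}.\label{mf}
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison of two speeds.} For bounded $w_1,w_2$,
\[
\ip{\widetilde Hw_1}{w_2}=\int_E\int\int_0^{y^+}w_1(z,y-x)\,w_2(z,x)\,dx\,\widetilde G_z(dy)\,\pi(dz).
\]
This converges absolutely, because $\widetilde G_z$ is stochastically smaller than $G_z$. It is symmetric in $w_1$ and $w_2$.

Let $u',f'$ correspond to a speed $c'>c$. By this symmetry and \eqref{red}, $\ip{f}{\one-u'}=\ip{f'}{\one-u}$. Together with \eqref{mf} and $\|\widetilde H\|\le1$, this gives
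\begin{equation}
m(P_{c'})-m(P_c)=\ip{f'}{u}-\ip{f}{u'},\qquad \|f'-f\|\le\|u'-u\|.\label{two}
\end{equation}
Up to this point the environment is arbitrary.

\medskip\noindent\textbf{Step 4: Proof of (a).} The Fourier transform of $\kappa$ is $1/(1-p\widehat F)$, whose real part exceeds $\frac12$ because $|p\widehat F|<1$. By Plancherel's theorem, $\ip{T_\kappa w}{w}\ge\frac12\|w\|^2$ on $\mathcal H$.

In a reversible environment $L$ is self-adjoint and nonnegative, and $L^{1/2}$ commutes with $T_\kappa$. Hence, on the domain of $L$,
\begin{equation}
\ip{Mw}{w}=\ip{T_\kappa L^{1/2}w}{L^{1/2}w}\ge\tfrac12\|L^{1/2}w\|^2 .\label{acc}
\end{equation}
So $M$ is accretive, and Lemma~\ref{lemalg} applied to \eqref{two} gives $m(P_{c'})\ge m(P_c)$.

Suppose that equality holds for some $c<c'$. By monotonicity we may assume $c>0$. Lemma~\ref{lemalg} and \eqref{acc} then give $L^{1/2}\xi=L^{1/2}d=0$. Since $u$ is a linear combination of $\xi$ and $d$, we get $Lu=0$. Hence $L\chi=0$ and $\phi=\chi$. If the environment is ergodic, $\phi$ does not depend on $z$. By \eqref{tail} it is then the tail of a law that is stationary for almost every $\mu_z$.

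\medskip\noindent\textbf{Step 5: Proof of (b).} If $p=0$ or $F$ is symmetric, the input is self-dual and Theorem~\ref{thself}(a) applies.

Otherwise the transform of $\kappa$ is not real, so $\kappa\ne\check\kappa$. The adjoint of $T_\kappa$ on $L^2(0,\infty)$ is $T_{\check\kappa}$. Testing on compactly supported functions translated far to the right shows that $T_\kappa\ne T_{\check\kappa}$.

The operator $J=T_{\rho_-*\check\rho_+}$ is invertible on $L^2(0,\infty)$ by \eqref{rules}, so it maps $C_c^1(0,\infty)$ onto a dense set. We can thus choose $e_1,e_2\in C^1_c(0,\infty)$ such that $k_1=Je_1$ and $k_2=Je_2$ satisfy
\[
\omega:=\ip{T_\kappa k_2}{k_1}-\ip{T_\kappa k_1}{k_2}<0 .
\]
Let $\gamma=2\pi/N$ with $N\ge3$, and let $E$ consist of the multiples of $\gamma$ modulo $2\pi$, with the uniform law. The environment jumps from $z$ to $z+\gamma$ at rate one, so that $Lw(z)=w(z)-w(z-\gamma)$. For small $\varepsilon>0$, let $G_z$ have the density
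\[
\varepsilon\big(|\dot e_1|+|\dot e_2|-\dot e_1\cos z-\dot e_2\sin z\big)
\]
on $(0,\infty)$, where dots denote derivatives, and put the remaining mass at zero.

By \eqref{rules}, $\widetilde H=JH$. Hence $\|\widetilde H\|=O(\varepsilon)$ and $\widetilde H\one=\varepsilon h$, where $h=k_0+k_1\cos z+k_2\sin z$ and $k_0\in L^2(0,\infty)$ depends on neither $z$ nor $\varepsilon$. We have
\[
Lh=\big[(1-\cos\gamma)k_1+k_2\sin\gamma\big]\cos z+\big[(1-\cos\gamma)k_2-k_1\sin\gamma\big]\sin z,
\]
and therefore
\[
2\ip{Mh}{h}=(1-\cos\gamma)\big(\ip{T_\kappa k_1}{k_1}+\ip{T_\kappa k_2}{k_2}\big)+\omega\sin\gamma .
\]
Fix $N$ so large that this is negative.

The operator $M$ is now bounded. For small $\varepsilon$ and $c$, the solution of \eqref{red} is therefore $u_c=\varepsilon(I+\widetilde H+cM)^{-1}h$. By \eqref{two},
\[
\lim_{c\downarrow0}\frac{m(P_c)-m(P_0)}{c}=\lim_{c\downarrow0}\ip{Mu_c}{u_0}=\varepsilon^2\ip{Mh}{h}+O(\varepsilon^3),
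\]
which is negative for small $\varepsilon$.
\end{proof}

\begin{corollary}
For the input \eqref{input}, $m(P(\theta))$ is nonincreasing in $\theta\in[0,1]$. In the unmodulated model \eqref{sign} with $p<1$ and $\EE Y^+<\infty$, the stationary mean is a concave function of the law of $D-C$.
\end{corollary}
\begin{proof}
Theorem~\ref{thmain}(a) gives the first claim on $(0,1]$. By \eqref{comp} and Lemma~\ref{lembasic}(c),
\[
|m(P(\theta'))-m(P(\theta))|\le|\theta'-\theta|\,\EE Y^+/q^2,
\]
so the claim extends to $\theta=0$. For concavity take $E$ finite. Then $m(P(0))$ is the unmodulated mean for the law $\sum_z\pi_zG_z$, whereas $m(P(1))$ is the $\pi$-average of the unmodulated means for the laws $G_z$.
\end{proof}

\section{Examples}\label{ex}
In this section $E=\{1,2\}$, $\pi$ is uniform, and the kernel is $P(\theta)$ with $-1\le\theta\le1$.

\subsection{Example 1: The size of the effect}
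Let $V=-1$, with $Y=1$ in state $1$ and $Y=0$ in state $2$. We may take $W\in\{0,1\}$, and then $r=\PP(W=1\mid Z=1)$ solves $r=1-\frac12(1+\theta)r$. Hence
\[
m(P(\theta))=\frac1{3+\theta}.
\]
Passing from strict alternation to a frozen environment halves the mean. No larger factor is possible when $V=-1$, because $W_{n+1}\le Y_n^+\le W_n+W_{n+1}$ gives $\frac12\EE Y^+\le m\le\EE Y^+$.

\subsection{Example 2: Autocorrelation and cross-correlation}
Consider \eqref{sign} with $0<p<1$ and $\EE Y^+<\infty$. Let the law of $D-C$ be fixed, and let the current state drive the pair $(S,A)$, whose components are conditionally independent.

If $S$ and $A$ have the same law within each state, their conditional means move together. The input is self-dual, and by Theorem~\ref{thself}(c) the mean is \emph{nonincreasing} in $\theta$.

If instead the two states interchange the laws of $S$ and $A$, the conditional means move in opposite directions. We show that the mean is then \emph{nondecreasing} in $\theta$. The dual system is the original one with its states relabelled, so we may take $\psi^\perp=-\phi^\perp$. For $\theta<\theta'$, identity \eqref{comp} gives
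\[
q\,(m'-m)=(\theta'-\theta)\ip{\phi'^\perp}{\phi^\perp}.
\]
By \eqref{contr}, $\|\phi'^\perp-\phi^\perp\|\le\|\theta'\phi'^\perp-\theta\phi^\perp\|$, that is,
\[
2(1-\theta\theta')\ip{\phi'^\perp}{\phi^\perp}\ge(1-\theta'^2)\|\phi'^\perp\|^2+(1-\theta^2)\|\phi^\perp\|^2\ge0 .
\]
The increase is strict if $S$ and $A$ are exponential with different rates. Indeed, $\phi^\perp=0$ would force $[W+S-A]^+$ and $[W+A-S]^+$ to have the same law for some $W$ independent of $(S,A)$, which is then impossible. So the assumption in Theorem~\ref{thmain} that $F$ is not modulated cannot be dropped.

\subsection{Example 3: A negative multiplier is not enough}
Let $V=-a$ with $0<a<1$, and let $Y=0$ with probability $1-2\varepsilon$. In state $1$, $Y$ equals $a^2$ or $1$ with probability $\varepsilon$ each. In state $2$, $Y=a$ with probability $2\varepsilon$. Then
\[
b(1,\cdot)-b(2,\cdot)=\varepsilon g,\qquad g=1_{[a,1)}-1_{[a^2,a)},\qquad b^\dagger(z,w)=a\,b(z,aw).
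\]
Both $K$ and $K^\dagger$ have norm $O(\varepsilon)$, so $\phi'=b+O(\varepsilon^2)$ and $\psi=b^\dagger+O(\varepsilon^2)$ in $\mathcal H$. Since $\int_0^\infty g(w)g(aw)\,dw=-(1-a)$, identity \eqref{comp} gives
\[
m(P(\theta'))-m(P(\theta))=(\theta'-\theta)\Big(\tfrac14a(1-a)\varepsilon^2+O(\varepsilon^3)\Big).
\]
For small $\varepsilon$, persistence increases the mean. Thus $-1$ is the only constant multiplier in $[-1,0)$ for which Theorem~\ref{thself}(c) holds for all laws of $Y$.

\section{Concluding remarks and suggestions for future research}\label{conc}
When a reversible environment acts only on the negative branch of \eqref{sign}, slowing it down never increases the mean. For self-dual inputs the same is true in every stationary environment. For other inputs with $\EE|V|\le1$, identity \eqref{comp} expresses the effect of a change of kernel through the tails of the system and of its dual, and either sign can occur.

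We leave three questions open. a) Our results concern the mean only, whereas variances and quantiles are also examined in \cite{dim}. b) If $D_{n+1}$ and $C_n$ are modulated by two different consecutive states, a change of $P$ also changes the marginal law of $Y_n$. Our comparisons of environments do not cover this case. c) It would be useful to have a version of Theorem~\ref{thdual} in which the law of the multiplier is itself modulated.

\appendix
\section{Proof of Lemma~\ref{lembasic}}\label{appA}
(a) For $w\ge0$, $v\ne0$ and $x\notin\{y,vw+y\}$,
\[
1_{\{vw+y>x\}}=1_{\{y>x\}}+\operatorname{sgn}(v)\,1_{\{0<(x-y)/v<w\}}.
\]
For $v=0$ the last term is absent. Taking expectations proves the first claim for almost every $x>0$. Given $Z_{n+1}=z$, the variable $W_n$ has tail $\chi(z,\cdot)$ and is independent of $(V_n,Y_n)$. This gives \eqref{tail}.

(b) We use a backward scheme on sets, as in \cite{moy}. Extend the chain and the pairs $(V_n,Y_n)$ to stationary sequences indexed by $\mathbb Z$, and put $g_n(w)=[V_nw+Y_n]^+$. The closed intervals
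\[
I_{n,k}=g_{n-1}\circ\cdots\circ g_{n-k}\big([0,\infty)\big)
\]
decrease in $k$. They are compact as soon as one of the multipliers involved is nonpositive. This happens almost surely, because the $V_n$ are i.i.d.

Their intersection is therefore a nonempty compact interval $I_n$, and $g_n(I_n)=I_{n+1}$ by compactness. As $g_n$ is monotone, it maps the uniform law on the endpoints of $I_n$ to the uniform law on the endpoints of $I_{n+1}$. The interval $I_0$ is a function of $(V_k,Y_k)_{k<0}$. Choosing $W_0$ among its endpoints by an independent fair coin thus makes the law of $(Z_0,W_0)$ a stationary regime.

(c) Iterating $W_{n+1}\le V_n^+W_n+Y_n^+$ gives
\[
W_n\le V_0^+\cdots V_{n-1}^+W_0+\sum_{k=0}^{n-1}Y_k^+V_{k+1}^+\cdots V_{n-1}^+ .
\]
The first term tends to zero in probability. Conditioning on the background chain shows that the sum has mean at most $\EE Y^+/(1-\alpha)$. In a stationary regime it follows that $\EE\min\{W_0,t\}\le\EE Y^+/(1-\alpha)$ for every $t$, which proves the bound.

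Existence follows from (b) unless $V>0$ almost surely. In that case $g_{-1}\circ\cdots\circ g_{-k}(0)$ increases in $k$ and has bounded mean. Its limit defines a stationary regime, as in Loynes' construction \cite{loy}.

\section{Proof of Theorem~\ref{thsharp}}\label{appB}
Let $Y=1$ with probability $r(z)$, where $\sup r<1$. By contraction in the supremum norm, the equation
\begin{equation}
f=r\,(1-P^*f)\label{bern}
\end{equation}
has a unique solution $f:E\to[0,1]$. It defines a stationary regime with $W\in\{0,1\}$ and $\PP(W=1\mid Z=z)=f(z)$. Thus $m(P)=\int f\,d\pi$. Below, $(\cdot,\cdot)$ is the inner product of $L^2(\pi)$.

(a) Suppose that $(g,(P'-P)g)<0$ for some $g$. By approximation we may take $g$ bounded, and by adding a constant we may take it nonnegative. For $r=\varepsilon g$, equation \eqref{bern} gives $f=\varepsilon g+O(\varepsilon^2)$ uniformly, for either kernel. By \eqref{symp},
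\[
m(P')-m(P)=\varepsilon^2\,(g,(P-P')g)+O(\varepsilon^3),
\]
which is positive for small $\varepsilon$. This contradicts the hypothesis.

(b) Choose $\ell>2$ with $\ell/2<c+c'$. Let $E$ consist of the multiples of $\gamma=2\pi/N$ modulo $2\pi$, where $N\ge3$, with the uniform law. Let $P$ be the rotation by $\gamma$, and let $1/r(z)=\ell-1+\varepsilon\cos z$. For the kernel $(1-c)I+cP$, equation \eqref{bern} becomes
\[
\big((\ell-c)I+cP^*\big)f+\varepsilon f\cos z=1 .
\]
The operator in parentheses has the eigenvalue $\ell$ on constants, and the eigenvalues $\ell-c+ce^{\mp i\gamma}$ on $e^{\pm iz}$. Expanding in $\varepsilon$ gives
\[
m\big((1-c)I+cP\big)=\frac1\ell+\frac{\varepsilon^2}{2\ell^2}\operatorname{Re}\frac1{\ell-c+ce^{i\gamma}}+O(\varepsilon^3).
\]
Moreover,
\[
\operatorname{Re}\frac1{\ell-c+ce^{i\gamma}}=\frac1\ell+\frac{\gamma^2}{\ell^3}\,c\Big(\frac\ell2-c\Big)+O(\gamma^4).
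\]
Finally, $c'(\ell/2-c')-c(\ell/2-c)=(c'-c)(\ell/2-c-c')<0$. Taking first $N$ large and then $\varepsilon$ small makes the mean at $c'$ strictly smaller than the mean at $c$.

\end{document}
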